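# Sum Power Minimization with Individual Rate Demands: The Worst-Case Duality Gap for Shannon Rates and the Approximation Threshold for Bounded Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how closely the total power of a multicarrier system can be minimized when every user has its own rate demand. For Shannon rates and arbitrary positive gains, suppose that the solution with subcarrier sharing gives each user a peak rate per subcarrier of at most $b$ nats and at most $1/m$ of its demand, where $m>1$. We round this solution at the cost of an explicit factor $\sigma(\beta)\le e^{\beta^2/8}$ in power, where $\beta=m(b+1)/(m-1)^2$. As a function of $\beta$, this factor is the exact worst-case duality gap. For $b\ge1$ and $m$ a multiple of an absolute constant, no polynomial-time algorithm improves the loss in decibels by more than a constant factor unless P = NP. We then consider nondecreasing, efficiently computable rate functions whose power requirements vary by at most a factor $\Delta$ across the subcarriers of each user. A randomized polynomial-time algorithm comes arbitrarily close to the approximation ratio $1+(\Delta-1)/e$. Every smaller ratio is NP-hard to achieve, already for Shannon rates with a rate cap. Without the cap, the hardness bound obtained is $\Delta^{1/e}$.**

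***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), power minimization, duality gap, rounding, hardness of approximation.**

## I. Introduction

A multiuser multicarrier system divides $N$ orthogonal subcarriers among $K$ users. One of its basic tasks is to deliver a prescribed rate to each user with as little total power as possible. This is the sum power minimization problem with individual demands (SPMPI), also called the margin-adaptive problem [1]. The standard approach is to solve its Lagrangian dual [2], [3], which amounts to letting users share subcarriers, and then to round the result.

Görtzen and Schmeink [4] show that at most $K$ subcarriers need to be shared, and they derive performance guarantees for three of the four basic allocation problems. The SPMPI is the exception. A user who loses a shared subcarrier falls short of its demand, and their analysis does not bound the power needed to repair this. They expect a relative error of order $K/N$ in practical systems but leave a guarantee open.

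General estimates based on the Shapley–Folkman lemma [5]–[7] meet the same obstacle, because the rate vectors available on one subcarrier form a nonconvex set. Dey and Xu [8] show that local smoothness can make the gap of a separable problem vanish as the number of blocks grows. On the algorithmic side, the SPMPI is NP-hard for Shannon rates [9], [10] and efficiently solvable for flat channels [11]. Treating a channel as flat costs a factor equal to its dynamic range. We know of no earlier matching upper and lower bounds on the duality gap or the approximability of the SPMPI.

The first contribution of this paper concerns Shannon rates with arbitrary positive gains. We introduce the *granularity* $\beta$ of the relaxed solution. It is approximately $(b+1)/m$ when a user's demand equals $m$ times its peak rate $b$. We determine the worst-case duality gap exactly as a function of $\beta$ and give an efficient rounding that meets this bound. For small $\beta$, the relative loss is at most about $\beta^2/8$, whatever the number of users. We also prove that, for $b\ge1$ and $m$ a multiple of an absolute constant, this loss in decibels is optimal up to a constant factor among all polynomial-time algorithms, unless P = NP.

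The second contribution places no restriction on the demands and allows nonconcave rate functions. It assumes instead that each user's dynamic range is at most $\Delta$. We show that $1+(\Delta-1)/e$ is the exact threshold for randomized polynomial-time approximation, unless NP = RP. The hardness holds for capped Shannon rates, even if $N$ exceeds any fixed power of $K$. A small ratio $K/N$ alone therefore does not make the problem easy, although these hard instances have large rates per subcarrier.

Several tools are borrowed. The first rounding uses the slot construction of Shmoys and Tardos [12] and the chord argument behind Hoeffding's lemma [13]. The second combines the configuration rounding of Fleischer et al. [14] with a version of the knapsack-partition rounding of Harris et al. [15]. The hardness proofs start from Feige's theorem [16], and the constant $1+(\Delta-1)/e$ arises in the same way as the bound $1+2/e$ for $k$-median [17].

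Section II sets up the model. Section III treats bounded granularity and Section IV bounded dynamic range. Each gives the algorithm first and its limits afterwards. Section V summarizes the results and states what remains open.

## II. Preliminaries

User $k$ has a demand $R_k>0$ and obtains the rate $r_{k,n}(p)$ from power $p$ on subcarrier $n$. Every $r_{k,n}$ is nondecreasing, with $r_{k,n}(0)=0$. The problem is

$$\text{(SPMPI)}\quad \underset{p_{k,n}\ge0,\ x_{k,n}\in\{0,1\}}{\text{minimize}}\quad \sum_{k=1}^K\sum_{n=1}^N x_{k,n}p_{k,n}$$

$$\text{subject to}\quad \sum_{n}x_{k,n}r_{k,n}(p_{k,n})\ge R_k\ \ \text{for all }k,\qquad \sum_k x_{k,n}\le1\ \ \text{for all }n.$$

We assume that it is feasible and that its optimum $P^*$ is attained. Allowing $x_{k,n}\in[0,1]$ gives the problem with subcarrier sharing, (SPMPI-S), with optimum $P_{\rm S}\le P^*$.

*Shannon rates* are $r_{k,n}(p)=\ln(1+g_{k,n}p)$ with gains $g_{k,n}>0$. For these rates, $P_{\rm S}$ equals the dual optimum, and a solution to (SPMPI-S) can be recovered from the dual [4, Prop. 6]. We measure the duality gap by $P^*/P_{\rm S}$. *Capped Shannon rates* are the minimum of a Shannon rate and a constant.

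An instance has *dynamic range at most $\Delta$* if

$$r_{k,n'}(\Delta p)\ge r_{k,n}(p)\quad\text{for all }k,n,n'\text{ and }p\ge0. \tag{1}$$

For Shannon rates this means $\max_n g_{k,n}\le\Delta\min_n g_{k,n}$ for each $k$. Path loss differences between users are not restricted.

In complexity statements, the gains and the exponentials of demands and caps are rational numbers written in binary. General rate functions are assumed to be efficiently computable in the following sense. Sums of their values at rational powers can be compared with each other and with the demands in polynomial time. Moreover, $2^{-L}\le P^*\le2^L$ for a known $L$ that is polynomial in the input size. Both conditions hold for Shannon rates, capped or not, and for step functions with rational data.

Table I lists the results.

**TABLE I. Bounds on the power ratio.**

| Section | Rates | Parameter | Achieved | Lower bound |
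|---|---|---|---|---|
| III | Shannon | granularity $\beta$ | $\sigma(\beta)$ | duality gap $\sigma(\beta)$; NP-hardness in Prop. 5 |
| IV | general, or capped Shannon | range $\Delta$ | $(1+\varepsilon)\left(1+\frac{\Delta-1}{e}\right)$ | NP-hard below $1+\frac{\Delta-1}{e}$ |
| IV | Shannon | range $\Delta$ | $(1+\varepsilon)\left(1+\frac{\Delta-1}{e}\right)$ | NP-hard below $\Delta^{1/e}$ |

### Notation

We write $h(u)=e^u-1-u$ and $q(u)=(e^u-1)/u=\int_0^1e^{uv}\,dv$. The function $h$ is convex and nonnegative, with $h(0)=0$. The derivative $(\ln q)'(u)$ is the mean of the density proportional to $e^{uv}$ on $[0,1]$, so

$$\tfrac12\le(\ln q)'(u)\le1\quad\text{for }u\ge0. \tag{2}$$

For $\beta>0$, define

$$\sigma(\beta)=\max_{0\le\theta\le1}\left\{(1-\theta)e^{-\beta\theta}+\theta e^{\beta(1-\theta)}\right\}=q(\beta)\,e^{1/q(\beta)-1}. \tag{3}$$

This is known as Specht's ratio of $e^\beta$. Clearly $1\le\sigma(\beta)\le e^\beta$, and Hoeffding's lemma [13] gives $\sigma(\beta)\le e^{\beta^2/8}$.

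## III. Power Minimization under Bounded Granularity

### A. Rounding the Relaxed Solution

All rates in this section are Shannon rates. Call a feasible point of (SPMPI-S) *waterfilled* if every demand is met with equality and there are levels $\nu_k$ with

$$p_{k,n}=\nu_k-1/g_{k,n}>0\quad\text{whenever }x_{k,n}>0.$$

For fixed shares, waterfilling minimizes each user's power. Hence every solution to (SPMPI-S) is waterfilled once the shares carrying no power are set to zero.

For a waterfilled point, let $\rho_{k,n}=\ln(\nu_kg_{k,n})$ be the rates on the support of $x$. Define

$$b_k=\max_{n:\,x_{k,n}>0}\rho_{k,n},\qquad m_k=\frac{R_k}{b_k},\qquad \beta_k=\frac{m_k(b_k+1)}{(m_k-1)^2}.$$

The *granularity* of the point is $\max_k\beta_k$ if all $m_k>1$, and is infinite otherwise. The expression for $\beta_k$ increases with $b_k$ and decreases with $m_k$.

We have $p_{k,n}=\nu_k(1-e^{-\rho_{k,n}})$. By concavity of $1-e^{-\rho}$ on $[0,b_k]$, the power $P_k$ of user $k$ satisfies

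$$P_k\ge\nu_k\sum_nx_{k,n}\frac{\rho_{k,n}}{b_k}(1-e^{-b_k})=\nu_km_k(1-e^{-b_k}). \tag{4}$$

A *rounding* of $x$ is a family of disjoint sets $S_k\subseteq\{n\mid x_{k,n}>0\}$. We need the following form of the construction in [12].

**Proposition 1.** *For a waterfilled point, polynomially many arithmetic operations produce a distribution on polynomially many roundings such that, for every $k$,*

1) *$\Pr[n\in S_k]=x_{k,n}$ for all $n$;*
2) *$\sum_{n\in S_k}\rho_{k,n}$ always lies in a fixed interval of length $b_k$.*

*Proof:* Sort the support of user $k$ by decreasing rate. Pour the shares $x_{k,n}$ in this order into slots of capacity one, splitting a share when a slot fills. All slots except possibly the last are full.

Doing this for all users gives a fractional matching between slots and subcarriers. The bipartite matching polytope is integral, so the fractional matching can be efficiently decomposed into a convex combination of polynomially many matchings. Each matching defines a rounding, and 1) holds.

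Every full slot is matched in every matching of the combination. Let $u_i$ and $l_i$ be the largest and smallest rates in slot $i$ of user $k$, except that $l_i=0$ for the last slot. The sum in 2) lies between $\sum_il_i$ and $\sum_iu_i$. Since $u_{i+1}\le l_i$, these differ by at most $u_1=b_k$. ■

After rounding, a user may have too much rate or too little. We correct in both directions, so that the first-order changes in power cancel in expectation. The remainder is then compared with a flat channel.

**Proposition 2.** *Consider a waterfilled point with total power $P$ and granularity at most $\beta<\infty$. One of the roundings of Prop. 1 meets all demands with total power at most $\sigma(\beta)P$.*

*Proof:* It suffices to show that the expected power of each user is at most $\sigma(\beta)P_k$. Fix $k$ and omit it from the other symbols.

Put $Y=b^{-1}\sum_{n\in S}\rho_n$. By Prop. 1, $Y$ has mean $m$ and lies in an interval of length one. In particular, $Y\ge m-1>0$. Multiply every rate in $S$ by $1+\eta=m/Y$, which meets the demand exactly. The new power on subcarrier $n$ is

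$$\frac{e^{(1+\eta)\rho_n}-1}{g_n}=p_n+\nu(e^{\eta\rho_n}-1)\le p_n+\nu\frac{\rho_n}{b}(e^{\eta b}-1).$$

The inequality follows from convexity of $\rho\mapsto e^{\eta\rho}$, for either sign of $\eta$.

Let $f(y)=y(e^{R/y}-1)$, the power needed on $y$ subcarriers of unit gain. Sum the last display over $S$, use $\eta b=R/Y-b$, and take expectations. The new power $P_k'$ satisfies

$$\mathbb E P_k'\le P_k+\nu e^{-b}\big(\mathbb Ef(Y)-f(m)\big).$$

Inequality (4) says that $\nu e^{-b}f(m)\le P_k$. It therefore remains to prove

$$\mathbb Ef(Y)\le\sigma(\beta)f(m). \tag{5}$$

Let $y\ge m-1$ and $u=R/y$. From $f(y)=Rq(u)$, inequality (2), and $u/(1-e^{-u})\le1+u$, we obtain

$$\frac{|f'(y)|}{f(y)}\le\frac uy,\qquad \frac{f''(y)}{f(y)}=\frac{u^2}{y^2(1-e^{-u})}\le\frac{(1+u)^2}{y^2}.$$

Also $(1+u)/y=(y+R)/y^2\le(m+R)/(m-1)^2\le\beta$. Thus $|f'|\le\beta f$ and $f''\le\beta^2f$ on $[m-1,\infty)$.

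For $z\ge-1$, variation of constants gives

$$f(m+z)=f(m)\cosh\beta z+\frac{f'(m)}{\beta}\sinh\beta z+\int_0^z\frac{\sinh\beta(z-v)}{\beta}\,(f''-\beta^2f)(m+v)\,dv.$$

The integral is nonpositive for either sign of $z$. Hence

$$f(m+z)\le f(m)\left(\lambda e^{\beta z}+(1-\lambda)e^{-\beta z}\right),\qquad \lambda=\frac12+\frac{f'(m)}{2\beta f(m)}\in[0,1].$$

The variable $Z=Y-m$ has mean zero and lies in $[-\theta,1-\theta]$ for some $\theta\in[0,1]$. Bounding $e^{\beta z}$ by its chord on this interval gives $\mathbb Ee^{\beta Z}\le\sigma(\beta)$. The same argument applies to $-Z$, and (5) follows. ■

The algorithm waterfills on each rounding in the list and keeps the cheapest. The starting point need not be optimal, so an approximate solution to (SPMPI-S) can be used after waterfilling.

As an example, suppose the relaxed solution uses at most 6 bits per subcarrier and every demand is at least 150 bits per symbol. Then $\beta<0.224$, and the rounded allocation is within $0.03$ dB of the dual bound for any number of users.

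### B. The Worst-Case Duality Gap

**Proposition 3.** *For every $\beta>0$, the supremum of $P^*/P_{\rm S}$ over Shannon instances having a relaxed solution of granularity at most $\beta$ equals $\sigma(\beta)$.*

*Proof:* The upper bound is Prop. 2. For the lower bound, fix a rational $\theta\in(0,1)$ and an integer $K$ such that $K\theta$ is an integer. For a large integer $j$, put $m=j+\theta$ and $N=Km$. Let all gains be one and all demands be $R=\beta(m-1)^2-m$.

A user with total share $y$ needs power $f(y)$, and $f$ is convex and decreasing. Equal shares therefore solve (SPMPI-S), with granularity $\beta$, and

$$P_{\rm S}=Kf(m),\qquad P^*=K\big((1-\theta)f(j)+\theta f(j+1)\big).$$

As $j\to\infty$, we have $R/m\to\infty$ and $R/(m+z)-R/m\to-\beta z$ for fixed $z$. Thus $f(m+z)/f(m)\to e^{-\beta z}$, and

$$P^*/P_{\rm S}\to(1-\theta)e^{\beta\theta}+\theta e^{-\beta(1-\theta)}.$$

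This is the expression in (3) with $\theta$ replaced by $1-\theta$. Its supremum over rational $\theta$ is $\sigma(\beta)$. ■

In these examples $K/N\to0$ and the gap persists, because the rate per subcarrier grows in proportion to $N/K$. The next statement bounds the gap directly from the input data.

**Corollary 1.** *Consider Shannon rates with equal demands $R=\bar\rho N/K$. Let $\Gamma$ be the ratio of the largest to the smallest gain over all users and subcarriers, and let $B=\bar\rho+2\ln(K\Gamma)$. If $R\ge2B$, rounding a solution to (SPMPI-S) gives a power $P$ with*

$$\ln\frac{P}{P_{\rm S}}\le2\left(\frac{B(B+1)}{\bar\rho}\cdot\frac KN\right)^2.$$

*Proof:* Sharing every subcarrier equally at rate $\bar\rho$ shows that $P_{\rm S}\le KRq(\bar\rho)/g_{\min}$. Since $\nu_k\ge e^{b_k}/g_{\max}$, inequality (4) gives $P_{\rm S}\ge Rq(b_k)/g_{\max}$. Hence $q(b_k)\le K\Gamma q(\bar\rho)$, and $b_k\le B$ by (2).

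It follows that $m_k\ge R/B\ge2$ and $\beta_k\le4B(B+1)/R$. Apply Prop. 2 with $\ln\sigma(\beta)\le\beta^2/8$. ■

For instance, let the gains be exponential with mean one, as in Rayleigh fading, with arbitrary dependence across users and subcarriers. For $K\le N$, a union bound places all gains in $[N^{-3},3\ln N]$ with probability at least $1-2/N$. For fixed $\bar\rho$ and $K=o(N/\ln^2N)$, the relative loss is then $O(K^2\ln^4N/N^2)$. Up to logarithms, this is the square of the error anticipated in [4].

### C. Performance Limits of Arbitrary Algorithms

A duality gap does not rule out better algorithms of another kind. To do so, we use the following result.

**Proposition 4** (Feige [16, proof of Thm. 5.3]). *For every $\gamma\in(0,1/e)$ there are integers $s\ge2$ and $d$ for which the following problem is NP-hard. Given a ground set of size $s\ell$ and $K\le d\ell$ subsets $A_1,\dots,A_K$, each of size $s$, distinguish between the cases*

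- *YES: some $\ell$ of the sets partition the ground set;*
- *NO: any $\ell$ of the sets cover at most $(1-\gamma)s\ell$ elements.*

The size conditions come from the construction in [16]. Its sets correspond to question–answer pairs, and $\ell$ is the total number of questions. Both the common set size and the bound on the number of answers depend only on $\gamma$.

We may assume that $K>\ell$ and that there are rational weights $w_k\in[0,1]$ covering every element with total weight exactly one. All other instances can be decided by linear programming. Counting elements gives $\sum_kw_k=\ell$.

For a multiple $m$ of $s$, build the following *covering system*. There is one user for each set $A_k$. Each element is represented by $m/s$ subcarriers, which are *strong* for the users whose sets contain it and *weak* for the others. Add $(K-\ell)(m+1)$ subcarriers that are weak for everyone. Each user has $m$ strong subcarriers, and $N=K(m+1)-\ell$.

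In the YES case, $\ell$ users can take their $m$ strong subcarriers while every other user takes $m+1$ weak ones.

In the NO case, consider any assignment. Let user $k$ receive $j_k$ subcarriers, of which $H_k$ are strong. The integers $m+1-j_k$ sum to at least $\ell$. We can therefore choose a set $T$ of at most $\ell$ users, all with $j_k\le m$, such that

$$\sum_{k\in T}(m+1-j_k)\ge\ell,\qquad \sum_{k\in T}H_k\le(1-\gamma)m\ell. \tag{6}$$

The second inequality is the NO condition.

We also need a lower bound on power. By the inequality of arithmetic and geometric means, carrying a total rate of at least $R$ on $j$ subcarriers with gains $g_n$ requires power at least

$$j\exp\left(\frac{R-\sum_n\ln g_n}{j}\right)-\sum_n\frac1{g_n}. \tag{7}$$

**Proposition 5.** *For every $\gamma\in(0,1/e)$ there are an integer $s\ge2$ and a constant $c>0$ such that the following holds for every $b>0$ and every multiple $m$ of $s$. It is NP-hard to approximate the SPMPI with Shannon rates within the factor*

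$$1+c\,h\!\left(\frac{\gamma b}{m+1}\right),$$

*even if a solution to (SPMPI-S) with $b_k\le b$ and $m_k\ge m$ for all $k$ is supplied.*

*Proof:* By slightly increasing $\gamma$ and decreasing $b$ so that $\gamma b$ increases, we may assume that $e^{b/(m+1)}$ is rational. Put $b_0=bm/(m+1)$. In the covering system, let strong gains be $e^b$, weak gains be $e^{b_0}$, and all demands be $R=mb=(m+1)b_0$.

Let $\hat g_n=\max_kg_{k,n}$ and $\psi(g)=\ln g-1+1/g$. The function $\psi$ is nonnegative and increasing for $g\ge1$. Since $\sum_n\ln\hat g_n=KR$, we can define

$$P_0=\sum_n(1-1/\hat g_n)=KR-\sum_n\psi(\hat g_n).$$

The inequality $p-\ln(1+gp)\ge-\psi(g)$ shows that $P_{\rm S}\ge P_0$.

Give user $k$ the share $w_k$ of each of its strong subcarriers and the share $(1-w_k)/(K-\ell)$ of each added subcarrier. At water level one, this meets every demand exactly and has power $P_0$. It is therefore a rational solution to (SPMPI-S), with $b_k\le b$ and $m_k\ge m$. In the YES case, the assignment described above also has power $P_0$.

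In the NO case, take any feasible assignment and put

$$\delta_k=R-\sum_{n\in S_k}\ln g_{k,n}=b_0\left(m+1-j_k-\frac{H_k}{m}\right).$$

The bound (7) for user $k$ equals $R-\sum_{n\in S_k}\psi(g_{k,n})+j_kh(\delta_k/j_k)$. The total power is thus at least

$$P_0+\sum_{k\in T}j_kh(\delta_k/j_k).$$

Let $\delta=\sum_{k\in T}\delta_k$ and $J=\sum_{k\in T}j_k$. Then $J\le m\ell$, and $\delta\ge\gamma b_0\ell$ by (6). Convexity of $h$ and $h(0)=0$ give

$$\sum_{k\in T}j_kh(\delta_k/j_k)\ge Jh(\delta/J)\ge m\ell\,h\!\left(\frac{\delta}{m\ell}\right)\ge m\ell\,h\!\left(\frac{\gamma b}{m+1}\right).$$

Finally, $P_0\le N\le2dm\ell$, so the claim holds with $c=1/(2d)$. ■

**Corollary 2.** *Assume P ≠ NP. There is an absolute constant $s$ with the following property. Let $b\ge1$ and let $m$ be a multiple of $s$. Consider Shannon instances supplied with a relaxed solution satisfying $b_k\le b$ and $m_k\ge m$. The logarithm of the best polynomial-time approximation ratio is*

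$$\Theta\big(\min\{b/m,\ (b/m)^2\}\big),$$

*with absolute implied constants. The rounding of Prop. 2 attains this order.*

*Proof:* The granularity is at most $m(b+1)/(m-1)^2\le8b/m$. Prop. 2 and $\ln\sigma(\beta)\le\min\{\beta,\beta^2/8\}$ give the upper bound.

For the lower bound, use Prop. 5 with $\gamma=1/3$. The quotient $\ln(1+ch(z/3))/\min\{z,z^2\}$ is continuous and positive for $z>0$, with positive limits at zero and infinity. It is therefore bounded away from zero. Take $z=b/(m+1)$. ■

## IV. Power Minimization under Bounded Dynamic Range

We now allow general rate functions and demands, subject to (1). The relaxation (SPMPI-S) is no longer adequate, since the proof of Prop. 3 shows that its gap is unbounded even for $\Delta=1$.

Instead, each user will draw a complete allocation that meets its demand. When two users request the same subcarrier, (1) lets one of them move to a free subcarrier at $\Delta$ times the power. This requires the total number of requests to be at most $N$ in every outcome, because a single missing subcarrier can have unbounded cost.

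### A. Rounding with an Exact Subcarrier Count

Suppose each user $k$ has a probability distribution $y_k$ on a finite list of objects $C$ with integer sizes $|C|$. Call the user *mixed* if its support contains two different sizes. The following statement is a version of the rounding in [15], for which we give a direct proof.

**Proposition 6.** *Let $1/\varepsilon\ge2$ be an integer and $t=1+4/\varepsilon$. In expected polynomial time one can sample distributions $y_k'$, with supports contained in those of $y_k$, such that*

1) *$\mathbb Ey'=y$, and $\sum_{k,C}|C|\,y'_k(C)=\sum_{k,C}|C|\,y_k(C)$ in every outcome;*
2) *fewer than $t$ users are mixed under $y'$;*
3) *for any fixed sets $W_k$ of objects,*

$$\mathbb E\prod_k\big(1-y_k'(W_k)\big)\le\exp\Big(-(1-\varepsilon)\sum_ky_k(W_k)\Big).$$

*Proof:* While at least $t$ users are mixed, select $t$ of them. For each, choose $C_k,C_k'$ of different sizes in its support, and set

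$$v_k=\frac{\mathbf 1_{C_k}-\mathbf 1_{C_k'}}{|C_k|-|C_k'|}.$$

Let $\delta>0$ be maximal such that $y_k\pm\delta v_k\ge0$ for all selected users. Draw a uniform ordered pair $(k,l)$ of distinct selected users. Add $\delta v_k$ to $y_k$ and subtract $\delta v_l$ from $y_l$.

This step preserves expectations and the total size. With probability at least $1/t$ it removes an object from a support. The running time, 1) and 2) follow.

For 3), we show that $G=\prod_k(1-y_k(W_k))^{1-\varepsilon}$ does not increase in expectation in any step. A zero factor stays zero, so assume $G>0$. The two possible moves of a selected user multiply $1-y_k(W_k)$ by $1\pm z_k$, where $|z_k|\le1$.

Write $(1\pm z_k)^{1-\varepsilon}=a_k\pm o_k$, separating the even and odd parts of the binomial series. The nonconstant even coefficients are negative. The odd coefficients are positive and sum to $2^{-\varepsilon}$. Therefore

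$$0\le a_k\le1-\tfrac12\varepsilon(1-\varepsilon)z_k^2\le1-\frac{z_k^2}{t-1},\qquad |o_k|\le|z_k|.$$

The step multiplies $G$ by $(a_k+o_k)(a_l-o_l)$. Summing over ordered pairs gives

$$\sum_{k\ne l}(a_ka_l-o_ko_l)\le(t-1)\sum_ka_k^2+\sum_ko_k^2\le t(t-1).$$

The mean multiplier is thus at most one, and $G$ is a bounded supermartingale. Its final value is at least the product in 3), and its initial value is at most the exponential in 3). ■

### B. An Approximation Algorithm

Write $\alpha(\Delta)=1+(\Delta-1)/e$.

**Proposition 7.** *Fix $\varepsilon>0$. Consider instances with nondecreasing rate functions, efficiently computable as in Section II, and with a given rational bound $\Delta\ge1$ on the dynamic range. A randomized algorithm with polynomial expected running time always returns a feasible allocation, and its expected power is at most $(1+\varepsilon)\alpha(\Delta)P^*$.*

*Proof:* Take $\varepsilon$ and $t$ as in Prop. 6. We prove the factor $(1+O(\varepsilon))\alpha(\Delta)$ with an absolute implied constant, which suffices after rescaling $\varepsilon$. Each guess below has polynomially many possible values. The algorithm tries all of them and returns the cheapest allocation found. We analyze the correct guesses.

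*1) Configurations.* Guess a power of two $U\in[P^*,2P^*]$ and put $u=\varepsilon U/N$. A *configuration* $C$ of user $k$ is a set of $|C|$ subcarriers, with powers that are multiples of $u$, which meets $R_k$ and has total power $p(C)\le2U$.

Rounding up the powers of an optimal allocation gives disjoint configurations $C_k^*$ with total power

$$Q\le P^*+\varepsilon U\le2U.$$

Guess $Q$, which is a multiple of $u$.

Put $\tau=2\varepsilon U/t$, and call user $k$ *heavy* if $p(C_k^*)>\tau$. There are at most $t/\varepsilon$ heavy users. Guess them and their sizes $|C_k^*|$. For a heavy user, only the guessed size is *admissible*. For any other user, a size is admissible if the user has some configuration of that size with power at most $\tau$. Every $C_k^*$ has admissible size.

*2) Linear program.* Over configurations of admissible size, consider

$$\underset{y\ge0}{\text{minimize}}\quad\sum_{k,C}p(C)y_k(C)$$

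$$\text{subject to}\quad\sum_Cy_k(C)=1\ \ \forall k,\qquad\sum_{k,C}|C|\,y_k(C)\le N,\qquad\sum_k\sum_{C\ni n}y_k(C)\le1+\varepsilon\ \ \forall n.$$

We claim that a feasible point of value $V<(1+\varepsilon)Q+u$ can be found in polynomial time. The dual maximizes $\sum_k\pi_k-N\kappa-(1+\varepsilon)\sum_n\mu_n$ over real $\pi_k$ and $\kappa,\mu_n\ge0$, subject to

$$\pi_k-\kappa|C|\le p(C)+\sum_{n\in C}\mu_n. \tag{8}$$

For a fixed user and size, the right side of (8) can be minimized within a factor $1+\varepsilon$ as follows. Give the choice of power $p$ on subcarrier $n$ the weight $p+\mu_n$. Enumerate the largest weight $w$ used by a minimizer, discard larger weights, and round the others down to multiples of $\varepsilon w/N$. A dynamic program over the subcarriers stores the largest rate for each size, total power and total rounded weight. It has polynomially many states, and its error is at most $\varepsilon w$. The same program without weights determines the admissible sizes.

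Run the ellipsoid method [18] on the dual, with the added requirement that its objective be at least $(1+\varepsilon)Q+u$. Test (8) on the approximate minimizers. If none violates (8), then

$$\pi_k\le\kappa|C_k^*|+(1+\varepsilon)\Big(p(C_k^*)+\sum_{n\in C_k^*}\mu_n\Big)\quad\text{for all }k.$$

Summing over $k$ shows that the objective is at most $(1+\varepsilon)Q$, which violates the added requirement. Thus a violated constraint is always found. A guess for which this fails is discarded.

The method certifies infeasibility using polynomially many configurations. By linear programming duality, the primal restricted to these configurations is feasible and has value below $(1+\varepsilon)Q+u$. Solving it proves the claim.

*3) Allocation.* Apply Prop. 6, and draw one configuration per user independently from $y'$. Let $p_{k,n}$ be the power requested by user $k$ on subcarrier $n$, with $p_{k,n}=0$ if there is no request.

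First serve the users that are not mixed. Give each subcarrier they request to the one among them requesting the most power on it. Move each of their other requests to a free subcarrier and multiply its power by $\Delta$.

Then give each mixed user as many free subcarriers as the smallest size in its support. A mixed user is not heavy and this size is admissible. By (1), power $\Delta\tau$ suffices to meet its demand.

The number of subcarriers used is at most $\sum_{k,C}|C|\,y_k'(C)\le N$. Free subcarriers are therefore always available, and (1) shows that all demands are met.

*4) Performance.* The total power is at most

$$\sum_n\Big(\Delta\sum_kp_{k,n}-(\Delta-1)\max_kp_{k,n}\Big)+t\Delta\tau. \tag{9}$$

The requests of mixed users may be included here, since the bracket is nondecreasing in every $p_{k,n}$.

For $v\ge0$, let $X_n(v)$ be the total $y$-weight of configurations placing power greater than $v$ on subcarrier $n$. Then $(1-\varepsilon)X_n(v)\le1$. Part 3) of Prop. 6 and concavity give

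$$\Pr\big[\max_kp_{k,n}>v\big]\ge1-e^{-(1-\varepsilon)X_n(v)}\ge(1-1/e)(1-\varepsilon)X_n(v).$$

Integrating over $v$ and summing over $n$ yields

$$\mathbb E\sum_n\max_kp_{k,n}\ge(1-1/e)(1-\varepsilon)V.$$

Also $\mathbb E\sum_{k,n}p_{k,n}=V$. The expectation of (9) is therefore at most

$$\big(\alpha(\Delta)+\varepsilon\Delta\big)V+2\varepsilon\Delta U.$$

The result follows from $V\le(1+O(\varepsilon))P^*$, $U\le2P^*$ and $\Delta\le e\,\alpha(\Delta)$. ■

### C. Performance Limits of Arbitrary Algorithms

**Proposition 8.** *Fix $\Delta>1$ and a positive integer $a$. On instances with dynamic range at most $\Delta$, equal demands and $N\ge K^a$, it is NP-hard to approximate the SPMPI*

1) *within any constant below $\alpha(\Delta)$, for Shannon rates with a common cap that is part of the input;*
2) *within any constant below $\Delta^{1/e}$, for Shannon rates.*

*Proof:* By continuity we may assume that $\Delta$ is rational. Fix $\gamma\in(0,1/e)$ and a rational $\varepsilon\in(0,1)$. Use the covering system with $m=sK^a$, strong gains $\Delta$ and weak gains one. Put

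$$M=\lceil4K\Delta/\varepsilon\rceil,\qquad b=(m+1)\ln M,\qquad R=mb,\qquad W=m\ell e^b/\Delta.$$

All demands equal $R$, and the cap in 1) is $b$. The instance has polynomial encoding length.

In the YES case, $\ell$ users transmit at rate $b$ on their strong subcarriers. The others transmit at rate $bm/(m+1)$ on $m+1$ weak subcarriers. With or without the cap,

$$P^*\le W+K(m+1)e^b/M\le(1+\varepsilon)W.$$

Consider the NO case with the cap. Every user needs at least $m$ subcarriers. The set $T$ in (6) therefore consists of exactly $\ell$ users with $m$ subcarriers each, and all these subcarriers carry rate $b$. At least a fraction $\gamma$ of them are weak, so

$$P^*\ge m\ell(e^b-1)\left(\gamma+\frac{1-\gamma}{\Delta}\right)\ge(1-\varepsilon)\big(1+\gamma(\Delta-1)\big)W.$$

Now consider the NO case without the cap. If some user has at most $m-1$ subcarriers, its power alone is at least

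$$\frac{(m-1)(e^{bm/(m-1)}-1)}{\Delta}\ge\frac{mMe^b}{4\Delta}\ge\Delta W.$$

Otherwise $T$ again consists of $\ell$ users with $m$ subcarriers each. Apply (7) to these $m\ell$ subcarriers together, with total rate $\ell R$. By (6), their power is at least

$$m\ell\big(e^b\Delta^{\gamma-1}-1\big)\ge(\Delta^\gamma-\varepsilon)W.$$

Taking $\gamma$ close to $1/e$ and $\varepsilon$ small proves both claims. ■

A randomized algorithm with a smaller expected ratio would, by Markov's inequality, recognize YES instances with constant probability and never accept NO instances. Props. 7 and 8 therefore give the following.

**Corollary 3.** *Assume NP ≠ RP and fix $\Delta>1$. For the SPMPI with dynamic range at most $\Delta$, the infimum of the expected approximation ratios achievable in randomized polynomial time is $1+(\Delta-1)/e$. This holds for the general rate functions of Section II, for the concave ones among them, and for capped Shannon rates.*

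## V. Conclusion

This paper supplies the performance guarantee for sum power minimization with individual demands that was left open in [4], in the case of Shannon rates and finite granularity. The worst-case duality gap at granularity $\beta$ is exactly $\sigma(\beta)$, and a matching-based rounding meets this bound. In the parameter range of Cor. 2, the resulting loss in decibels is optimal up to a constant factor unless P = NP.

For general rate functions with dynamic range at most $\Delta$, the randomized approximation threshold is exactly $1+(\Delta-1)/e$ unless NP = RP. For uncapped Shannon rates, we have only placed the threshold between $\Delta^{1/e}$ and $1+(\Delta-1)/e$. These bounds agree to first order at $\Delta=1$, and the exact value remains open.
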